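# Nonparametric Instrumental Regression under the Florens–Simoni Source Condition: a Cross-Fitted Regularized Posterior and Minimax Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Florens and Simoni estimate an instrumental regression by a regularized Gaussian posterior. Under a source condition of order $\beta$ that combines the prior covariance with the conditional expectation operator, they state the squared $L^2$ rate $n^{-\beta/(\beta+2)}$. We study the best rate under this condition when the operator must be estimated from the same $n$ observations.

We assume a bounded prior kernel, bounded conditional second moments, $q$ instruments whose density is bounded above and below on a cube, and a first stage that is Hölder of order $\rho$ in the instruments. No link condition or rate of eigenvalue decay is imposed. Put $s=q/(2\rho)$ and

$$r_n=\max\left\{n^{-\frac{\beta}{\beta+1}},\ n^{-\frac{2\beta}{\beta+2+s}},\ n^{-\frac{4}{2+s}}\right\}.$$

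We construct a modified regularized posterior, tuned to the class, that contracts at the squared rate $r_n$ if $\beta\le1$, or $\rho>q/4$, or the law of the instruments is known. For $\rho>q/4$ this improves the Florens–Simoni rate by a power of $n$ for every $\beta>0$. For an injective prior covariance of infinite rank, and for all $\beta$ and $\rho$, we prove that no procedure has a faster rate over the class, even with complete instruments and Gaussian reduced-form errors.

**JEL codes:** C11, C14, C26.

**Keywords:** Instrumental Regression, Regularized Posterior, Source Condition, Minimax Rate, Sample Splitting.

## 1 Introduction

Many structural relations in economics have the form $Y=\varphi(Z)+U$, with regressors $Z$ that are correlated with the error. If instruments $W$ satisfy $\mathbb E(U|W)=0$, the true function $\varphi_*$ solves

$$K\varphi=\mathbb E(Y|W),\qquad K\varphi=\mathbb E(\varphi(Z)|W).$$

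This equation is typically ill-posed, and its operator, the first stage, is usually unknown. See Newey and Powell (2003) [20], Hall and Horowitz (2005) [15] and Darolles, Fan, Florens and Renault (2011) [9].

Florens and Simoni (2008) [11] give $\varphi$ a Gaussian prior with mean $\varphi_0$ and covariance $\Omega_0$, and regularize the inverse that appears in the posterior. Their regularity condition is

$$\Omega_0^{-1/2}(\varphi_*-\varphi_0)\in\mathcal R\big((\Omega_0^{1/2}K^*K\Omega_0^{1/2})^{\beta/2}\big).\tag{1}$$

It does not require a link condition, that is, an inequality comparing $K$ with a function of $\Omega_0$. Their main result, Theorem 2, states the squared rate $n^{-\beta/(\beta+2)}$ for known $K$. Their Theorem 6 states the same rate for $\beta\le2$ and a kernel estimate of $K$, under high-level conditions on that estimate. Its bandwidth requires a density of smoothness $\rho>q/2$, where $q$ is the number of instruments. Discussing the journal version [12], Kato (2013) [17] remarked that the optimality of the rates was unclear, and that contraction with an unknown operator had not been formally derived.

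Later work has mostly used other assumptions. The minimax rates of Chen and Reiss (2011) [8] and the optimal quasi-posterior rates of Kato [17] and Wang, Zhou, Ren and Zhu (2021) [24] rest on conditions that tie $K$ to a fixed smoothness scale. Kankanala (2025) [16] treats Gaussian priors in general conditional moment models. Singh, Sahani and Gretton (2019) [23] use a source condition of type (1), but measure the error after applying $K$. Meunier, Li, Christensen and Gretton [19] obtain optimal $L^2$ rates for that estimator under a link condition and with a larger sample for the first stage. Baquet and Van Bever (2026) [3] allow more general links. Bennett et al. (2023) [4] give upper bounds under source conditions on $K^*K$ itself. To our knowledge, none of these papers determines the $L^2$ rate under (1) with an unknown operator.

We answer this question under the assumptions listed in the abstract, which Section 2 makes precise. Theorem 1 gives a regularized posterior with squared rate $r_n$ when $\beta\le1$, or $\rho>q/4$, or the law of $W$ is known. Theorem 2 gives the matching lower bound for injective prior covariances of infinite rank. For example, if $\beta=2$ and $\rho>q/4$, the optimal rate is $n^{-2/3}$, where [11] states $n^{-1/2}$.

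The three terms of $r_n$ have different causes. The first is the rate for a known operator. The second is the cost of learning a weak first stage among many possible instruments. The third arises because the set of functions described by (1) depends on $K$, and so is itself unknown.

Several ingredients come from earlier work. Estimating an operator and its adjoint on separate samples is the split-sample method of Angrist and Krueger (1995) [2]. In finite dimension, the form of our variance bound is familiar from many-instrument asymptotics [7]. Rescaled Gaussian priors are studied in [18] and [13], and Agapiou and Mathé (2018) [1] avoid saturation by letting the prior mean depend on the data. Our preliminary estimator uses ideas from quadratic functional estimation [5] and the double cross-fitting of Newey and Robins (2018) [21]. The lower bound uses the two-mixture method of [6] and [22], and the usual passage to a fixed distribution [14, Chapter 3].

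The main new step in the upper bound is Lemma 1. It controls an infinite-dimensional split-sample estimator when the relative error in the operator need not be small. The proof uses the fact that the square of this error is small.

Section 2 sets out the model. Section 3 recalls the Gaussian update and the known-operator benchmark. Section 4 contains the new posterior and the two theorems, and Section 5 concludes. Proofs are collected in the Appendix.

## 2 The Model

We observe $n$ independent copies $(y_i,z_i,w_i)$ of $(Y,Z,W)\in\mathbb R\times\mathbb R^p\times[0,1]^q$. Their law $F$, with marginals $F_Z$ and $F_W$, satisfies

$$\mathbb E(Y-\varphi_*(Z)\mid W)=0.\tag{2}$$

Replacing $Y$ by $Y-\varphi_0(Z)$, we take the prior mean to be zero. The prior has a measurable covariance kernel $k_0$ with $k_0(z,z)\le1$, and its reproducing kernel Hilbert space $\mathcal H$ is separable. The operator $\Omega_0$ is the integral operator of $k_0$ on $L^2(F_Z)$.

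We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $\mathcal H$, and use $\|\cdot\|$ for operator norms as well. The Euclidean, Hilbert–Schmidt and $L^2(\pi)$ norms are $|\cdot|$, $\|\cdot\|_{HS}$ and $\|\cdot\|_\pi$. The operator $a\otimes x$ maps $h$ to $\langle x,h\rangle a$. Define

$$k_z=k_0(\cdot,z),\qquad X=k_Z,\qquad g(w)=\mathbb E(X|W=w),\qquad \Sigma=\mathbb E[g(W)\otimes g(W)].$$

For $h\in\mathcal H$ we have $Kh=\langle g,h\rangle$ and $\langle\Sigma h,h\rangle=\mathbb E(Kh)^2$. Also $\|\Sigma\|\le1$. When $\Omega_0$ is injective, the isometry $\Omega_0^{1/2}:L^2(F_Z)\to\mathcal H$ carries $\Omega_0^{1/2}K^*K\Omega_0^{1/2}$ to $\Sigma$. Our first assumption is therefore condition (1), with a bound on the source element. Fix $\beta>0$, $\rho>0$ and $M\ge2$.

**Assumption 1** *$\varphi_*=\Sigma^{\beta/2}\psi$ for some $\psi\in\mathcal H$ with $\|\psi\|\le M$.*

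**Assumption 2** *$\mathbb E(Y^2|W)\le M$, and $W$ has a density with values in $[1/M,M]$.*

**Assumption 3** *For every $h$ with $\|h\|\le1$, the function $w\mapsto\langle g(w),h\rangle$ has continuous derivatives up to order $\lceil\rho\rceil-1$. Those of highest order are Hölder with exponent $\rho-\lceil\rho\rceil+1$ and constant $M$.*

Assumption 3 holds for some $M$ if the conditional density $f(z|w)$ is $\rho$-Hölder in $w$, with a Hölder norm that is integrable in $z$. It requires no smoothness in $z$. We do not need $K$ to be injective, since Assumption 1 selects the solution of (2) with the least norm in $\mathcal H$.

Let $\mathcal P$ be the class of laws satisfying (2) and Assumptions 1–3, and put $s=q/(2\rho)$. A sequence of data-dependent probability measures $\mu_n$ *contracts at the squared rate* $r_n$ if

$$\lim_{t\to\infty}\limsup_{n\to\infty}\ \sup_{F\in\mathcal P}\ \mathbb E_F\,\mu_n\{\varphi:\|\varphi-\varphi_*\|_{F_Z}^2>t\,r_n\}=0.$$

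All $\mathcal O_p$ statements are uniform over $\mathcal P$.

## 3 Bayesian Analysis

For $h\in\mathcal H$ and a bounded positive operator $V$ on $\mathcal H$, let $\mathcal{GP}(h,V)$ be the Gaussian process with mean $h$ and covariance kernel $\langle k_z,Vk_{z'}\rangle$. For every probability measure $\pi$ it defines a Gaussian measure on $L^2(\pi)$, under which

$$\mathbb E\|\varphi-h\|_\pi^2\le\|V\|.\tag{3}$$

Suppose that a statistic $\hat y\in\mathbb R^m$ is modelled as $\mathcal N(A\varphi,I/n)$, with $A:\mathcal H\to\mathbb R^m$ bounded. With prior kernel $k_0/(n\alpha)$, the posterior is

$$\mathcal{GP}\big((\alpha I+A^*A)^{-1}A^*\hat y,\ \ n^{-1}(\alpha I+A^*A)^{-1}\big).\tag{4}$$

From here on adjoints are taken in $\mathcal H$, so $A^*$ already contains the factor $\Omega_0$.

The regularized posterior of [11] has a mean of this form, and a covariance larger by a factor of order $n\alpha$. That covariance does not involve $\varphi_*$, so the source condition gives no control of its trace. We use the scaling in (4), for which (3) bounds the spread by $1/(n\alpha)$.

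The following benchmark is elementary. Its exponent is the classical one for noise of size $n^{-1/2}$, see [10], and we do not claim it as new. Let $\Sigma_\alpha^{-}$ be obtained by applying $t\mapsto t^{-1}1\{t\ge\alpha\}$ to $\Sigma$.

**Proposition 1** *Suppose the law of $(Z,W)$ is known, and let $\alpha=n^{-1/(\beta+1)}$. Then*

$$\mathcal{GP}\Big(\Sigma_\alpha^-\,\frac1n\sum_iy_ig(w_i),\ \frac1n\Sigma_\alpha^-\Big)$$

*contracts at the squared rate $n^{-\beta/(\beta+1)}$.*

## 4 The Unknown Operator Case

### 4.1 The Cross-Fitted Regularized Posterior

Divide $[0,1]^q$ into congruent cubes. Let $b=(b_1,\dots,b_m)'$ be a Lebesgue-orthonormal basis of the piecewise polynomials of degree less than $\rho$, with each $b_j$ supported on one cube. We call the dimensions $m$ obtained in this way *admissible*.

Take five disjoint subsamples $I_1,\dots,I_5$ of size $N=\lfloor n/5\rfloor$. With $X_i=k_{z_i}$, put

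$$A=\mathbb E[b(W)\otimes X],\qquad \hat A_k=\frac1N\sum_{i\in I_k}b(w_i)\otimes X_i,\qquad \hat y=\frac1N\sum_{i\in I_2}b(w_i)y_i.$$

We change the mean in (4) in two ways. The adjoint is estimated on its own subsample, and $\alpha I$ is replaced by an operator $\Lambda$:

$$\hat\varphi=(\Lambda+\hat A_1^*\hat A_2)^{-1}\hat A_1^*\hat y,\qquad \hat\mu_n=\mathcal{GP}\big(\hat\varphi,\ N^{-1}(\alpha I+\hat A_2^*\hat A_2)^{-1}\big).\tag{5}$$

We set $\hat\varphi=0$ if the inverse does not exist. Like the measure in [11], $\hat\mu_n$ is a regularized posterior and not an exact conditional distribution. We choose

$$\Lambda=\alpha I\quad\text{if }\beta\le1,\qquad\qquad\Lambda=\alpha\exp(-\tilde\Sigma/\alpha)\quad\text{if }\beta>1,$$

where $\tilde\Sigma$ is a preliminary estimate of $\Sigma$. The second choice makes the prior almost flat in directions where the instruments appear strong.

The estimate $\tilde\Sigma$ has its own resolution. For the subsamples $I_3,I_4,I_5$ we use a basis of admissible dimension $m'\asymp n^{2s/(2+s)}$. Let $G=\mathbb E[bb']$, and let $\hat G_k$ be its empirical version on $I_k$. If $F_W$ is known, set

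$$\tilde\Sigma_0=\hat A_3^*G^{-1}\hat A_4.\tag{6}$$

Otherwise let $\hat g_k=\hat A_k^*\hat G_k^{-1}b$ be the least squares estimate of $g$, taken as zero if $\hat G_k$ is singular, and set

$$\tilde\Sigma_0=\frac1N\sum_{i\in I_5}\Big[X_i\otimes X_i-(X_i-\hat g_3(w_i))\otimes(X_i-\hat g_4(w_i))\Big].\tag{7}$$

In both cases $\tilde\Sigma$ is the positive part of $(\tilde\Sigma_0+\tilde\Sigma_0^*)/2$. The operators $\hat A_k$ and $\tilde\Sigma$ have finite rank, so (5) can be computed from the matrix $(k_0(z_i,z_j))$.

### 4.2 Asymptotic Analysis

Let

$$\alpha=\max\big\{n^{-\frac1{\beta+1}},\ n^{-\frac2{\beta+2+s}}\big\},\tag{8}$$

and let $m$ be the least admissible dimension with $m\ge C_0\alpha^{-s}$. The constant $C_0$ depends only on $(M,\rho,q)$ and is specified in the Appendix.

**Theorem 1** *Let Assumptions 1–3 hold. Suppose that $\beta\le1$, or that $\rho>q/4$, or that $F_W$ is known. Then $\hat\mu_n$ contracts at the squared rate*

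$$r_n=\max\left\{n^{-\frac{\beta}{\beta+1}},\ n^{-\frac{2\beta}{\beta+2+s}},\ n^{-\frac{4}{2+s}}\right\}.$$

*Moreover, $\|\hat\varphi-\varphi_*\|_\pi^2=\mathcal O_p(r_n)$ for every nonrandom probability measure $\pi$ on $\mathbb R^p$, with constants that do not depend on $\pi$.*

Taking a point mass for $\pi$ gives the same rate at each point. The theorem rests on two lemmas. The first bounds the stochastic error.

**Lemma 1** *Fix $c_0>0$. Let $0<\alpha\le1$ and $m$ satisfy*

$$v_n:=\frac1{N\alpha}+\frac m{(N\alpha)^2}\to0.$$

*Let $\Lambda$ be a nonrandom self-adjoint operator with $0\preceq\Lambda\preceq\alpha I$ and $A^*A+\Lambda\succeq c_0\alpha I$, and put $\varphi_\alpha=(A^*A+\Lambda)^{-1}A^*A\varphi_*$. Then the inverse defining $\hat\varphi$ exists with probability tending to one, and*

$$\|\hat\varphi-\varphi_\alpha\|_\pi^2=\mathcal O_p(v_n).$$

*Both statements are uniform in $F\in\mathcal P$, $\Lambda$ and $\pi$.*

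The quantity $v_n$ takes the place of the variance term $1/(n\alpha^2)$ of [11]. The choice (8) balances $v_n$ against $\alpha^\beta$.

**Lemma 2** *Let $\delta_n^2=n^{-1}+n^{-4/(2+s)}$. Then $\|\tilde\Sigma-\Sigma\|_{HS}=\mathcal O_p(\delta_n)$ for the estimator (6). If $\rho>q/4$, the same holds for (7).*

The error of $\tilde\Sigma$ enters the final bound without being divided by $\alpha$. This is the reason for using two resolutions. Using the dimension $m'$ in (5) would increase $v_n$.

### 4.3 Lower Bounds

Fix a law $\pi$ on $\mathbb R^p$ such that $L^2(\pi)$ is infinite-dimensional and $\Omega_0$ is injective on it. Let $\mathcal P_0$ consist of the laws in $\mathcal P$ with the following properties:

- $F_Z=\pi$ and $W$ is uniform;
- $K$ is injective on $L^2(\pi)$;
- the density of $(Z,W)$ with respect to the product of its marginals is $\rho$-Hölder in $(z,w)$;
- given $W$, the reduced-form error $Y-\mathbb E(Y|W)$ is $\mathcal N(0,1)$.

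**Theorem 2** *Let $\beta,\rho>0$, and let $\mu_n$ be any sequence of data-dependent probability measures on $L^2(\pi)$.*

*(i) There is $c>0$, not depending on $(\mu_n)$, such that for all large $n$*

$$\sup_{F\in\mathcal P_0}\mathbb E_F\,\mu_n\{\|\varphi-\varphi_*\|_\pi^2\ge c\,r_n\}\ge\frac14.$$

*(ii) For every sequence $\epsilon_n\downarrow0$ there is a single $F\in\mathcal P_0$ with*

$$\limsup_{n\to\infty}\ \mathbb E_F\,\mu_n\{\|\varphi-\varphi_*\|_\pi^2\ge\epsilon_nr_n\}\ge\frac14.$$

*(iii) If $\mu_n$ may also depend on the law of $(Z,W)$, then (i) and (ii) hold with $n^{-\beta/(\beta+1)}$ in place of $r_n$.*

Point estimators are included as point masses. Part (ii) shows that the rate cannot be improved even in statements made for one fixed law at a time, which is the form used in [11]. Comparing the three exponents gives the following.

**Corollary 1** *Suppose that a law $\pi$ as above exists, and that $\beta\le1$, or $\rho>q/4$, or $F_W$ is known. The optimal squared rate over $\mathcal P$ is*

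| Region | Rate |
|---|---|
| $s\le\min\{\beta,\ 2+4/\beta\}$ | $n^{-\beta/(\beta+1)}$ |
| $\beta\le\min\{s,\ 2+4/s\}$ | $n^{-2\beta/(\beta+2+s)}$ |
| $s\ge2+4/\beta$ and $\beta\ge2+4/s$ | $n^{-4/(2+s)}$ |

*In these cases, the known-operator rate is attainable with an unknown first stage if and only if $s\le\min\{\beta,2+4/\beta\}$.*

With $F_W$ known, the first-stage smoothness needed for the known-operator rate is not monotone in $\beta$. It is least at $\beta=1+\sqrt5$, where the three regions meet. In the third region, a larger $\beta$ does not improve the optimal rate.

## 5 Conclusions

Under Assumptions 1–3 with $\rho>q/4$, a cross-fitted regularized posterior improves the Florens–Simoni exponent from $\beta/(\beta+2)$ to $\min\{\beta/(\beta+1),\,2\beta/(\beta+2+s)\}$, with the whole law of $(Z,W)$ unknown. For injective prior covariances of infinite rank this exponent is optimal. When $F_W$ is known, we have found the optimal exponent for every $\beta$ and $\rho$.

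Three questions remain. If $F_W$ is unknown, $\beta>1$ and $\rho\le q/4$, we prove only the lower bound, because Lemma 2 does not cover that case. Our tuning uses $\beta$, $\rho$ and $M$, and we have not studied a data-driven choice. Finally, we make no claim about the coverage of credible sets.

## 6 Appendix

Throughout, $C$ denotes constants that do not depend on $n$, $F$ or $\pi$, except in Section 6.5. We use four preliminary facts.

**(a)** We have $|b(w)|^2\le Cm$ and $M^{-1}I\preceq G\preceq MI$. Let $g_m=\sum_jb_j\int b_jg\,dw$. This projection acts cube by cube, reproduces polynomials of degree less than $\rho$, and is bounded in the supremum norm uniformly in $m$. Apply Taylor's formula to $\langle g,h\rangle$ and take the supremum over $\|h\|\le1$. This gives

$$\sup_w\|g(w)-g_m(w)\|^2\le C_1m^{-1/s},\qquad C_1=C_1(M,\rho,q).$$

**(b)** The $L^2(F_W)$ projection of $g$ on the basis is $A^*G^{-1}b$. Hence $\Sigma-A^*G^{-1}A$ is positive and has trace at most $C_1m^{-1/s}$. We take $C_0=(4C_1)^s$. For $m\ge C_0\alpha^{-s}$,

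$$\Sigma\preceq MA^*A+\tfrac\alpha4I.\tag{9}$$

**(c)** For a Hilbert-valued random variable $U$, $\|\mathbb E[b(W)\otimes U]\|_{HS}^2\le M\,\mathbb E\|U\|^2$. For scalar $U$ this follows from Cauchy–Schwarz and $G\preceq MI$. The general case follows by summing over coordinates.

**(d)** If $\mathbb E\,\Xi\Xi^*\preceq cI$ and $D$ is independent of $\Xi$, then $\mathbb E\|D\Xi\|_{HS}^2\le c\,\mathbb E\|D\|_{HS}^2$.

### 6.1 Proof of Proposition 1

By (2), $\mathbb E[Yg(W)]=\Sigma\varphi_*$. The bias of the mean therefore has norm at most $M\alpha^{\beta/2}$ in $\mathcal H$, and this also bounds it at each point. Its variance at $z$ is at most

$$\frac Mn\langle k_z,\Sigma_\alpha^-\Sigma\Sigma_\alpha^-k_z\rangle\le\frac M{n\alpha}.$$

Integrate over $z$, add the spread from (3), and apply Markov's inequality. ∎

### 6.2 Proof of Lemma 1

We may assume $v_n\le1$.

*Step 1: notation.* Put

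$$R=(A^*A+\Lambda)^{-1},\qquad L=RA^*,\qquad P=I-AL,\qquad u=A(\varphi_*-\varphi_\alpha).$$

Then $0\preceq P\preceq I$ and $LL^*\preceq R$. By (c), $\|A\|_{HS}\le C$. Hence

$$\|R\|+\|L\|^2\le C/\alpha,\qquad\|L\|_{HS}^2\le C\min\{m/\alpha,\ \alpha^{-2}\}.\tag{10}$$

Since $\varphi_*-\varphi_\alpha=R\Lambda\varphi_*$, we have $\|\varphi_\alpha\|\le C$ and $u=L^*\Lambda\varphi_*$. Thus $|u|^2\le C\alpha$. Also $A^*u=\Lambda\varphi_\alpha$.

We attach the residual to the regressor. Let

$$\bar X=(X,\ Y-\varphi_\alpha(Z))\in\mathcal H\oplus\mathbb R,\qquad e=(0,1),\qquad\bar A=\mathbb E[b(W)\otimes\bar X].$$

Then $\mathbb E(\|\bar X\|^2|W)\le C$ and $\|\bar A\|_{HS}\le C$. By (2), $\bar Ae=u$. Regard $L$ as a map into $\mathcal H\subset\mathcal H\oplus\mathbb R$. For $k=1,2$ define

$$\zeta_i=b(w_i)\otimes\bar X_i-\bar A,\qquad\Xi_k=\frac1N\sum_{i\in I_k}\zeta_i,$$

$$E_k=L\Xi_k,\qquad Q_k=\Xi_kL\Xi_k,\qquad\Theta_k=\Xi_k-Q_k.$$

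A superscript $0$ denotes restriction to $\mathcal H$, so that $\Xi_k^0=\hat A_k-A$.

*Step 2: moment bounds.* For $a\in\mathbb R^m$,

$$\mathbb E\|\zeta_i^*a\|^2\le\mathbb E[(a'b)^2\|\bar X\|^2]\le C|a|^2.$$

Hence $\mathbb E\,\Xi_k\Xi_k^*\preceq CN^{-1}I$.

Split $Q_k=N^{-2}\sum_{i,j}\zeta_iL\zeta_j$ into off-diagonal and diagonal terms. For $i\ne j$, the vectors $(\zeta_iL\zeta_j)^*a$ are uncorrelated unless they have the same unordered pair of indices. Each has second moment at most $C\|L\|^2|a|^2$. The off-diagonal part thus contributes at most $C(N^2\alpha)^{-1}I$ to $\mathbb EQ_kQ_k^*$.

A diagonal term equals

$$\zeta L\zeta=\langle X,Lb\rangle\,b\otimes\bar X-(b\otimes X)L\bar A-AL(b\otimes\bar X)+AL\bar A.$$

Here $\langle X,Lb\rangle^2\le Cm/\alpha$ and $\|AL\|\le1$, so $\mathbb E\|(\zeta L\zeta)^*a\|^2\le Cm|a|^2/\alpha$. The centred diagonal part thus contributes at most $Cm(N^3\alpha)^{-1}I$. The mean of the diagonal part is

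$$J=N^{-1}\big(\mathbb E[\langle X,Lb\rangle\,b\otimes\bar X]-AL\bar A\big),$$

which we bound by (c). Altogether,

$$\mathbb EQ_kQ_k^*\preceq C\Big(\frac1{N^2\alpha}+\frac m{N^3\alpha}\Big)I+CJJ^*,\qquad\|J\|_{HS}^2\le\frac{Cm}{N^2\alpha}.\tag{11}$$

Now $E_k^2=LQ_k$. Use the first bound on $\|L\|_{HS}^2$ in (10) for the first term of (11), the second bound for the second term, and the bound on $\|L\|$ for $J$. This gives

$$\mathbb E\|E_k^2\|_{HS}^2\le C\Big(\frac m{(N\alpha)^2}+\frac m{(N\alpha)^3}\Big)\le Cv_n.\tag{12}$$

Let $\Gamma=\mathbb E\,\Theta_k\Theta_k^*$. By (11), $\Gamma\preceq C(N^{-1}I+JJ^*)$. Therefore

$$\|\Gamma\|\le C\alpha v_n,\qquad\|\Gamma\|_{HS}\le C\big(\sqrt m/N+\|J\|_{HS}^2\big)\le C\alpha\sqrt{v_n}.$$

Since the two subsamples are independent,

$$\mathbb E\|\Theta_1^*P\Theta_2\|_{HS}^2=\operatorname{tr}(P\Gamma P\Gamma)\le C\alpha^2v_n,\qquad\mathbb E\|\Theta_1^*u\|^2=u'\Gamma u\le C\alpha^2v_n.\tag{13}$$

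*Step 3: solving the estimating equation.* By (12), $\|E_k^2\|\le1/2$ for $k=1,2$ with probability tending to one. On this event put $H_k=(I-E_k^2)^{-1}$. Then $\|H_k\|\le2$ and

$$(I+E_k)^{-1}=(I-E_k)H_k,\qquad T_k:=\Xi_k(I+E_k)^{-1}=\Theta_kH_k.$$

As $E_k$ takes values in $\mathcal H$, the operators $I+E_k$, $(I+E_k)^{-1}$ and $H_k$ leave the last coordinate unchanged.

Consider the equation

$$\hat A_1^*(\hat y-\hat A_2\varphi)=\Lambda\varphi,\qquad\varphi=\varphi_\alpha+d,\quad d\in\mathcal H.\tag{14}$$

Set $\nu=\Xi_2(e-d)$ and $x=d-L\nu$. Then $e-x=(I+E_2)(e-d)$. So $d\mapsto x$ is a bijection of $\mathcal H$, and $\nu=T_2(e-x)$. We have

$$\hat y-\hat A_2\varphi=u-Ad+\nu=u-Ax+P\nu,$$

$$A^*(u-Ad+\nu)-\Lambda\varphi=-R^{-1}x.$$

Thus (14) reads $R^{-1}x=\Xi_1^{0*}(u-Ax+P\nu)$. Since $A=L^*R^{-1}$, this is the same as

$$(I+E_1^0)^*R^{-1}x=\Xi_1^{0*}(u+P\nu),$$

and hence as

$$x=RT_1^{0*}u+RT_1^{0*}PT_2(e-x).\tag{15}$$

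By (10) and (13), both $\|RT_1^{0*}u\|$ and $\|RT_1^{0*}PT_2\|$ are $\mathcal O_p(\sqrt{v_n})$. With probability tending to one, (15) therefore has exactly one solution, and $\|x\|=\mathcal O_p(\sqrt{v_n})$.

It follows that $\Lambda+\hat A_1^*\hat A_2$ is injective. It is a finite-rank perturbation of $R^{-1}$, so it is invertible, and the solution of (14) is $\hat\varphi$.

*Step 4: the error in $L^2(\pi)$.* Write $H_2(e-x)=e-x'$ with $x'\in\mathcal H$. Since $\|H_2-I\|\le2\|E_2^2\|$, (12) gives $\|x'\|=\mathcal O_p(\sqrt{v_n})$. From $e-d=(I-E_2)(e-x')$ we get

$$d=x'+E_2(e-x').$$

The inclusion $\iota:\mathcal H\to L^2(\pi)$ satisfies $\|\iota\|_{HS}^2=\int k_0(z,z)\,d\pi\le1$. By (d) and (10),

$$\mathbb E\|\iota E_2\|_{HS}^2\le CN^{-1}\|\iota L\|_{HS}^2\le C/(N\alpha).$$

Hence $\|d\|_\pi\le\|x'\|+\|\iota E_2\|(1+\|x'\|)=\mathcal O_p(\sqrt{v_n})$. ∎

### 6.3 Proof of Lemma 2

The map $\tilde\Sigma_0\mapsto\tilde\Sigma$ is the Hilbert–Schmidt projection on the cone of positive self-adjoint operators, so it suffices to treat $\tilde\Sigma_0$. In this proof the basis has dimension $m'$, and

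$$m'/N^2+(m')^{-2/s}\le Cn^{-4/(2+s)}.$$

*The estimator (6).* With $\Xi_k=\hat A_k-A$,

$$\tilde\Sigma_0-A^*G^{-1}A=\Xi_3^*G^{-1}A+A^*G^{-1}\Xi_4+\Xi_3^*G^{-1}\Xi_4.$$

Since $\mathbb E\,\Xi_k\Xi_k^*\preceq CN^{-1}I$, (d) bounds the mean squared Hilbert–Schmidt norm by $C(1/N+m'/N^2)$. The bias is bounded by (b).

*The estimator (7).* Here $s<2$, so $N/m'$ grows like a positive power of $n$. The matrices $\hat G_k$ are block diagonal with blocks of fixed size. Their entries are averages of variables whose absolute values and variances are at most $Cm'$. By Bernstein's inequality and a union bound, the event

$$G/2\preceq\hat G_k\preceq2G,\qquad k=3,4,$$

has probability at least $1-Cm'e^{-N/(Cm')}$, which tends to one. Condition on the instruments in $I_3\cup I_4$ and assume this event.

The indicator of each cube lies in the span of $b$, so each cube contains at most $CN/m'$ observations of $I_k$. By the block structure,

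$$\|\hat g_k(w)\|\le N^{-1}\sum_{i\in I_k}|b(w_i)'\hat G_k^{-1}b(w)|\le C.$$

Given $I_3$ and $I_4$, the average (7) thus has variance at most $C/N$ in the Hilbert–Schmidt norm. Its mean is

$$\Sigma-\int(\hat g_3-g)\otimes(\hat g_4-g)\,dF_W.$$

Write $\hat g_k-g=f_k+\Upsilon_k^*b$, where

$$\Upsilon_k=\hat G_k^{-1}\frac1N\sum_{i\in I_k}b(w_i)\otimes(X_i-g(w_i)).$$

The function $f_k$ is the least squares fit of $g-g_{m'}$ minus $g-g_{m'}$. It depends only on the instruments. By (a) and the bounds on $\hat G_k$, $\int\|f_k\|^2dF_W\le C(m')^{-1/s}$.

Conditionally on the instruments, $\Upsilon_3$ and $\Upsilon_4$ are independent and $\mathbb E\,\Upsilon_k\Upsilon_k^*\preceq N^{-1}\hat G_k^{-1}\preceq CN^{-1}I$. Expand the integral into four terms and use (c) and (d). The mean squared norms are at most

- $C(m')^{-2/s}$ for $\int f_3\otimes f_4\,dF_W$;
- $C/N$ for each mixed term;
- $Cm'/N^2$ for $\Upsilon_3^*G\Upsilon_4$.

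Each is at most $C\delta_n^2$. ∎

### 6.4 Proof of Theorem 1

By (8) and $m\asymp\alpha^{-s}$, we have $v_n\le C\alpha^\beta\le Cr_n$. We check the conditions of Lemma 1 and bound the bias $\varphi_*-\varphi_\alpha=R\Lambda\varphi_*$.

*The case $\beta\le1$.* The conditions hold with $c_0=1$. By (9), $\Sigma\preceq MR^{-1}$. The Löwner–Heinz inequality says that $t\mapsto t^a$ is operator monotone for $0<a\le1$. It gives $\Sigma^\beta\preceq M^\beta R^{-\beta}$, so $\|R^{\beta/2}\Sigma^{\beta/2}\|\le C$. Hence

$$\|R\Lambda\varphi_*\|\le C\alpha\|R\|^{1-\beta/2}\le C\alpha^{\beta/2}.$$

*The case $\beta>1$.* Now $\delta_n=o(\alpha)$. By Lemma 2, $\|\tilde\Sigma-\Sigma\|\le\alpha/4$ with probability tending to one. On this event, the inequality $t+\alpha e^{-t/\alpha}\ge\alpha$ and (9) give

$$\alpha I\preceq\tilde\Sigma+\Lambda\preceq MA^*A+\Lambda+\tfrac\alpha2I.$$

So Lemma 1 applies conditionally on $I_3,I_4,I_5$, with $c_0=1/(2M)$. Moreover,

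$$\|R\Lambda\varphi_*\|\le C\|e^{-\tilde\Sigma/\alpha}\Sigma^{\beta/2}\|\le C\alpha^{\beta/2}+C\|\tilde\Sigma^{\beta/2}-\Sigma^{\beta/2}\|.$$

If $\beta\le2$, operator monotonicity gives

$$\tilde\Sigma^{\beta/2}\preceq(\Sigma+\alpha I)^{\beta/2}\preceq\Sigma^{\beta/2}+\alpha^{\beta/2}I,$$

and the same holds with $\Sigma$ and $\tilde\Sigma$ exchanged. The last norm is then at most $\alpha^{\beta/2}$.

If $\beta>2$, the function $f(t)=t^{\beta/2}$ is Lipschitz on $[0,2]$. Let $(\tilde t_i,\tilde e_i)$ and $(t_j,e_j)$ be complete eigensystems of $\tilde\Sigma$ and $\Sigma$. Then

$$\|f(\tilde\Sigma)-f(\Sigma)\|_{HS}^2=\sum_{i,j}(f(\tilde t_i)-f(t_j))^2\langle\tilde e_i,e_j\rangle^2\le C\|\tilde\Sigma-\Sigma\|_{HS}^2.$$

In all cases $\|\varphi_\alpha-\varphi_*\|^2=\mathcal O_p(\alpha^\beta+\delta_n^2)=\mathcal O_p(r_n)$. Since $\|h\|_\pi\le\|h\|$, Lemma 1 gives the claim for $\hat\varphi$. By (3), the spread of $\hat\mu_n$ is at most $1/(N\alpha)\le Cr_n$. Markov's inequality gives contraction. ∎

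### 6.5 Proof of Theorem 2

We build a law from countably many blocks. Different blocks use orthogonal directions of $\mathcal H$ and disjoint sets of instrument values.

*Step 1: directions.* For $a\in L^2(\pi)$ put $x(a)=\int a(z)k_z\,\pi(dz)\in\mathcal H$. As $\Omega_0$ is injective, $\|x(a)\|_\pi>0$ whenever $a\ne0$. Let $\mathcal A$ be the space of functions with $\pi$-mean zero that are a constant plus a smooth function of compact support. It is dense in the mean-zero subspace of $L^2(\pi)$.

Choose nonzero $a_{lj}\in\mathcal A$, for $l\ge1$ and $j=1,2,3$, so that the vectors $x_{lj}=x(a_{lj})$ satisfy:

- the $x_{lj}$ are mutually orthogonal, and the $a_{lj}$ span a dense subspace of the mean-zero functions;
- $x_{l1}$ and $x_{l2}$ have norm one and are orthogonal to $x(1)$, and $\int a_{l1}a_{l2}\,d\pi=0$.

This can be done inductively. Before normalization, $a_{l1}$ and $a_{l2}$ are each subject to finitely many linear constraints. For $a_{l3}$, take the first member of a fixed dense sequence in $\mathcal A$ that is outside the span of the functions already chosen. Then orthogonalize it against them for the inner product $\langle x(\cdot),x(\cdot)\rangle$.

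*Step 2: the laws.* Fix disjoint cubes $D_{lj}\subset[0,1]^q$. We describe block $l$ and drop the index $l$ from its ingredients. From now on constants may depend on $l$ and $\pi$.

Let $\gamma_1,\gamma_3$ be nonzero smooth functions with integral zero, supported inside $D_1$ and $D_3$. Divide $D_2$ into $m$ congruent subcubes. Fix a nonzero smooth function with integral zero and support inside the unit cube, and let $B_c$ be its translate and dilate to subcube $c$, with unchanged height. For $\sigma\in\{-1,1\}^m$ put $B_\sigma=\sum_c\sigma_cB_c$.

The other parameters are $\tau\in\{-1,1\}$, $\omega\in\{0,1\}$ and $0<\theta\le\kappa m^{-\rho/q}$, where $\kappa$ is a small constant. Put $t_0=\int\gamma_1^2$ and $t=\theta^2\int B_\sigma^2\asymp\theta^2$. Define

$$\Delta_l(z,w)=a_1(z)\{\gamma_1(w)+\omega\theta B_\sigma(w)\}+\tau a_2(z)\theta B_\sigma(w)+a_3(z)\gamma_3(w),$$

$$\varphi_l=\lambda_1x_1+\tau\lambda_2x_2,\qquad\eta_l=\lambda_1\gamma_1+(\omega\lambda_1+\lambda_2)\theta B_\sigma.$$

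Here $\lambda=(\lambda_1,\lambda_2)'$ is an eigenvector of

$$\mathsf S=\begin{pmatrix}t_0+\omega t&\omega t\\\omega t&t\end{pmatrix}.$$

If $\omega=0$, take $\lambda=(0,\kappa t^{\beta/2})'$. If $\omega=1$, take the leading eigenvector with positive entries and length $\kappa$. Its eigenvalue lies in $[t_0+t,t_0+2t]$, so $\lambda_2\asymp t$ for $t\le t_0$. In neither case does $\lambda$ depend on the signs.

Choose $\gamma_1,\gamma_3$ small, and then $\kappa$ small. We can arrange, for all values of the parameters, that $t\le t_0$ and that the full $\rho$-Hölder norm of $\Delta_l$, $\sup|\eta_l|$ and $|\mathsf S^{-\beta/2}\lambda|$ are each at most $2^{-l}/20$.

Let $\Delta$, $\eta$ and $\varphi_*$ be the sums over all blocks. Let $\phi$ be the standard normal density and $\chi$ the uniform density on $[-1,1]$. Define $F$ by the density

$$\phi(y-\eta(w))+\Delta(z,w)\chi(y)\tag{16}$$

with respect to $dy\,\pi(dz)\,dw$. It is at least $\phi(y-\eta(w))/2$.

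We check that $F\in\mathcal P_0$. Under (16), $W$ is uniform, $F_Z=\pi$ and $Y|W\sim\mathcal N(\eta(W),1)$. Given $W$, $Z$ has density $1+\Delta$ with respect to $\pi$. Assumptions 2 and 3 follow, and the orthogonality relations give $K\varphi_*=\eta$, which is (2).

The span of $x_1,x_2$ is invariant under $\Sigma$, because the functions of $w$ have integral zero and the cubes are disjoint. The matrix of $\Sigma$ in the basis $(x_1,\tau x_2)$ is $\mathsf S$. So Assumption 1 holds.

Finally, suppose $Kh=0$. Integration over $w$ gives $\int h\,d\pi=0$. Restriction to $D_1$, $D_3$ and then $D_2$ shows that $h$ is orthogonal to all three functions $a_j$ of each block. Hence $h=0$.

*Step 3: the sign $\tau$ is hard to recover.* Fix $l$. We show that there is $c_l>0$ with the following property. For all large $n$, one can choose $(\omega,m,\theta)$ and a law for $(\sigma,\tau)$, with $\tau$ uniform, so that

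$$\lambda_2^2\|x_2\|_\pi^2\ge c_lr_n,\qquad\mathsf h\le1/2,\tag{17}$$

whatever the parameters of the other blocks. Here $\mathsf h^2=\int(\sqrt{dP_+}-\sqrt{dP_-})^2$, and $P_\pm$ is the law of the sample given $\tau=\pm1$.

Suppose first that $r_n=n^{-\beta/(\beta+1)}$. Take $\omega=0$, $m=1$ and $\sigma=\tau$. Then $\Delta$ does not depend on $\tau$, while $\eta_l$ changes sign. By the lower bound on (16), the $\chi^2$ divergence for one observation is at most $C\lambda_2^2\theta^2$. Hence $\mathsf h^2\le Cn\theta^{2+2\beta}$. Taking $\theta^2$ to be a small multiple of $n^{-1/(\beta+1)}$ gives (17).

For the other two terms, take $\theta=\kappa m^{-\rho/q}$ and let all the signs be independent and uniform. Consider an observation whose instrument falls in subcube $c$. Relative to the product of $\mathcal N(0,1)$, $\pi$ and the uniform law on that subcube, its density is $p_0+\sigma_c(p_1+\tau p_2)$. With $\xi=(\omega\lambda_1+\lambda_2)\theta B_c(w)$,

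$$p_0=e^{-\xi^2/2}\cosh(\xi y),\qquad p_1=e^{-\xi^2/2}\sinh(\xi y)+\omega\theta a_1B_c\frac\chi\phi,\qquad p_2=\theta a_2B_c\frac\chi\phi.$$

These three functions are orthogonal in $L^2$ of the reference measure. This follows from parity in $y$ and from $\int a_1d\pi=\int a_2d\pi=\int a_1a_2\,d\pi=0$. Their norms satisfy

$$\|p_0\|_2^2\le1+C\theta^2,\qquad\|p_1\|_2^2\le C\theta^2(\omega+\lambda_2^2),\qquad\|p_2\|_2^2\le C\theta^2.$$

Also $p_0^2-(p_1+p_2)^2\ge1-C\theta^2$. Indeed, the left side equals $e^{-\xi^2}$ for $|y|>1$, and $|p_1+p_2|\le C\theta$ for $|y|\le1$.

If $k$ observations fall in the subcube, their joint density given $\tau$ is

$$\ell_\tau=\tfrac12(p_0+p_1+\tau p_2)^{\otimes k}+\tfrac12(p_0-p_1-\tau p_2)^{\otimes k}.$$

By the inequality of arithmetic and geometric means, $\ell_+\ge(1-C\theta^2)^{k/2}$ for small $\theta$. The difference $\ell_+-\ell_-$ is twice the sum of the tensor products having an odd number of factors $p_1$ and an odd number of factors $p_2$. These products are orthogonal, and each contains at least one factor of each kind. Therefore

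$$\int\frac{(\ell_+-\ell_-)^2}{\ell_+}\le Ck(k-1)\,\theta^4(\omega+\lambda_2^2)(1+C\theta^2)^{k-2}.$$

Condition on which subcube of $D_2$, if any, contains each $w_i$. This assignment has the same law for all signs. Given it, $P_\pm$ are products over the subcubes, and the observations outside $D_2$ have the same law under both. Squared Hellinger distance is subadditive over products. Each count $k$ is binomial with success probability at most $1/m$, so

$$\mathbb E[k(k-1)(1+C\theta^2)^{k-2}]\le\frac{n^2}{m^2}e^{Cn\theta^2/m}.$$

Summing over the subcubes and using $\theta^2\asymp m^{-1/s}$, we obtain

$$\mathsf h^2\le C\,n^2m^{-(2+s)/s}(\omega+\lambda_2^2)\exp\big(Cn\,m^{-(1+s)/s}\big).\tag{18}$$

If $r_n=n^{-2\beta/(\beta+2+s)}$, then $s\ge\beta$. Take $\omega=0$, so that $\lambda_2^2\asymp m^{-\beta/s}$. Let $m$ be the least $q$-th power exceeding $C'n^{2s/(\beta+2+s)}$. Since $s\ge\beta$, the exponential in (18) is bounded uniformly in $C'\ge1$. A large $C'$ gives (17).

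If $r_n=n^{-4/(2+s)}$, take $\omega=1$, so that $\lambda_2^2\asymp m^{-2/s}$. Let $m$ be the least $q$-th power exceeding $C'n^{2s/(2+s)}$. The exponential is again bounded, and a large $C'$ gives (17).

*Step 4: conclusion.* With the other blocks fixed, the two values of $\varphi_*$ are at distance $2\lambda_2\|x_2\|_\pi$ in $L^2(\pi)$. A draw from $\mu_n$ at less than half this distance from $\varphi_*$ identifies $\tau$. Total variation distance is at most $\mathsf h$, so every randomized test of $\tau$ has average error probability at least $1/4$. Hence

$$\mathbb E_F\,\mu_n\{\|\varphi-\varphi_*\|_\pi^2\ge c_lr_n\}$$

has average at least $1/4$ over the signs of block $l$. Taking $l=1$ proves (i).

For (ii), choose $n_l\uparrow\infty$ so large that Step 3 applies to block $l$ and $\epsilon_{n_l}\le c_l$. Tune block $l$ to the sample size $n_l$, and draw the signs of the different blocks independently. The quantities

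$$\mathbb E_F\,\mu_{n_l}\{\|\varphi-\varphi_*\|_\pi^2\ge\epsilon_{n_l}r_{n_l}\}$$

lie in $[0,1]$, and each has average at least $1/4$. By the reverse Fatou lemma, their limit superior is at least $1/4$ for some choice of all the signs.

For (iii), use the first construction of Step 3 in every block. It gives (17) with $n^{-\beta/(\beta+1)}$ in place of $r_n$ for all $\beta$ and $\rho$, and the law of $(Z,W)$ does not depend on the signs. ∎
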